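\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\car}{{\mathbf 1}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\A}{{\mathfrak A}}
\newcommand{\B}{{\mathfrak B}}
\renewcommand{\P}{{\mathbf P}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oY}{\overline Y}
\newcommand{\uY}{\underline Y}
\title{A stationary workload without regeneration for the FIFO queue with impatience and i.i.d.\ non-lattice services}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the workload of the single-server FIFO queue with impatient customers. Interarrival and patience times are jointly stationary ergodic, and service times are i.i.d.\ and independent of them. Suppose that the service law is non-lattice and that the queue is saturated: from any initial state, the server idles only finitely often. We prove that a stationary workload exists on the original probability space, and that it is unique even among solutions on enlarged spaces. The workload started from any deterministic value converges to it in probability, but never couples with it. No density is assumed. Under an explicit condition implying saturation, a unique stationary workload exists if and only if the service law is non-lattice. For i.i.d.\ input with non-lattice services, existence and uniqueness follow unless patience $<$ interarrival time $\le$ service time almost surely.
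\end{abstract}
\emph{keywords}: Stochastic recursions; Stationary solutions; Queues with impatience; Synchronization; Renewal theory.\\
\emph{subject class}: Primary: 60K25, Secondary: 60K05; 37H12.

\section{Introduction}

Consider a single server working in First In, First Out (FIFO) order, whose customers leave if their service has not begun by the end of their patience. Let $\xi$, $\sigma$ and $D$ be the interarrival, service and patience times, and let $\theta$ be the shift from one customer to the next. A stationary workload is a solution of
\begin{equation}\label{eq:stat}
W\circ\theta=\left[W+\sigma\car_{\{W\le D\}}-\xi\right]^+.
\end{equation}
The right-hand side is neither monotonic nor continuous in $W$, and the equation may have no solution or many.

The GI/GI/1+GI queue was analysed by Baccelli, Boyer and H\'ebuterne \cite{BBH}. For stationary ergodic input, Moyal \cite[Theorem 5.1]{M08} proved that (\ref{eq:stat}) has a unique solution when a dominating recursion vanishes with positive probability. For independent input, he obtained the same conclusion when $\P[\sigma+D\le\xi]>0$ or $\P[\sigma<\xi]>0$ \cite[Theorem 3]{M17}. These results rest on renovating events, on which the queue empties and forgets its past. Outside this regime, \cite{M08,M15,M17} turn to weak solutions, defined on an enlarged probability space.

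We solve (\ref{eq:stat}) on the original space in the opposite regime, where the server eventually never idles. We call such a queue \emph{saturated}. Unlike \cite{M08}, we assume that the service times are i.i.d.\ and independent of the sequence $\{(\xi_n,D_n)\}$, which remains stationary ergodic. Saturation is then a strong form of overload, since it forces $\sigma\ge\E\xi$ a.s. It holds under the explicit condition (\ref{eq:S}), and in particular whenever the necessary condition for regenerativity of \cite[Theorem 4.1]{M08} fails.

Our main result, Theorem \ref{thm:main}, states that a saturated queue with non-lattice services has a unique stationary workload and no other weak solution. The backwards scheme converges to it in probability, although coupling is impossible. Under (\ref{eq:S}), the non-lattice condition is also necessary (Theorem \ref{thm:lattice}). For example, let $\xi=D=1$. There is no solution if $\sigma$ is uniform on $\{2,4\}$, a continuum of solutions if it is uniform on $\{2,3\}$, and exactly one if it is uniform on $\{2,\sqrt5\}$. The result also has consequences for queues that do empty. For i.i.d.\ input with non-lattice services, Theorem \ref{thm:GI} weakens the condition $\P[\sigma<\xi]>0$ of \cite{M17} to $\P[D<\xi\le\sigma]<1$.

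The underlying mechanism is that two workloads at distance $\eps$ stay together until a deadline falls between them, which takes a time of order $1/\eps$. Gorodetski and Kleptsyn \cite{GK} used this mechanism to synchronize random double rotations of the circle. Their model includes a uniform rotation at each step, so that the distance between two orbits is an explicit Markov chain. Here the distance is not Markovian and the noise may take only two values. We must therefore exclude that two workloads come close only at places where a deadline separates them at once. This is done by a decorrelation estimate and a comparison of lattice paths.

Three other ideas are borrowed. Comparing two conditionally independent solutions is the bivariate uniqueness method, see \cite{AB}. Weak solutions are obtained by tightness as in \cite{AK}, although we do not use \cite[Theorem 5.2]{M08}. The lattice obstruction is that of Tsirelson's equation \cite{Yor}.

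Section \ref{sec:prelim} collects standard tools, and section \ref{sec:model} presents the model. In section \ref{sec:nonidle} we prove that a stationary workload that never idles is determined by the input. Section \ref{sec:sat} treats saturated queues, and section \ref{sec:GI} treats i.i.d.\ input.

\section{Preliminaries}\label{sec:prelim}

Let $(\Omega,\P)$ be the canonical space of the input $\{(\xi_n,\sigma_n,D_n)\}_{n\in\Z}$, with its product topology and its shift $\theta$. We omit the index $0$. The three variables are non-negative and integrable, $\xi>0$ a.s., and we set $b=\E\xi$ and $s=\E\sigma>0$. The following is assumed throughout.
\begin{itemize}
\item[(H)] The sequence $e=\{(\xi_n,D_n)\}_{n\in\Z}$ is stationary and ergodic. The $\sigma_n$ are i.i.d.\ with law $F$, and independent of $e$.
\end{itemize}
Thus $\theta$ is ergodic. The arrival times are given by $T_0=0$ and $T_{n+1}=T_n+\xi_n$.

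\begin{lemma}[{\cite[Lemma 2.1]{M08}}]\label{lem:Y}
Let $\alpha\ge0$ be integrable, and let $Y_\alpha=[\sup_{j\ge1}(\alpha\circ\theta^{-j}+T_{-j})]^+$. Then $\{Y_\alpha\circ\theta^n\}$ is a finite solution of $L_{n+1}=[L_n\vee(\alpha\circ\theta^n)-\xi_n]^+$. For any finite $L_0\ge0$, a.s.\ $L_n=Y_\alpha\circ\theta^n$ for all large $n$.
\end{lemma}

An \emph{$F$-walk} is a random walk with step law $F$. We write $\{S_i\}_{i\ge0}$ for an $F$-walk started at $0$ and independent of everything else, and $U(I)=\sum_{i\ge0}\P[S_i\in I]$. The law $F$ is \emph{lattice} if it is carried by $h\Z$ for some $h>0$, and the largest such $h$ is its \emph{span}. Otherwise, Blackwell's theorem \cite[Chapter XI]{Feller} states that for every bounded interval $I$,
\begin{equation}\label{eq:black}
U(I+z)\longrightarrow |I|/s\quad\text{as }z\to+\infty.
\end{equation}
We also need the classical optional skipping property.

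\begin{lemma}\label{lem:skip}
Let $\{\F_n\}$ be a filtration such that $\sigma_n$ is $\F_{n+1}$-measurable and independent of $\F_n$. Give each $n\ge r$ one of finitely many types, in an $\F_n$-measurable way. List in order the $\sigma_n$ of each type, and prolong any finite list by independent variables of law $F$. The resulting lists are independent i.i.d.\ sequences of law $F$, and are independent of $\F_r$.
\end{lemma}
\begin{proof}
Attach to finitely many positions in the lists bounded non-negative functions of $F$-integral $1$. The product of their values over the positions filled before $n$ is a bounded martingale. Hence the full product has conditional mean $1$ given $\F_r$.
\end{proof}

\section{The model}\label{sec:model}

Customer $n$ finds a workload $W_n$. He is \emph{accepted}, that is, eventually served, if $W_n\le D_n$. Therefore
\begin{equation}\label{eq:rec}
W_{n+1}=\left[W_n+\sigma_n\car_{\{W_n\le D_n\}}-\xi_n\right]^+.
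\end{equation}
The sequence \emph{idles} at step $n$ if the quantity in brackets is negative. We write $W^x_n$ for the sequence started from $W_0=x$. As observed in \cite{M08}, for all $x\ge0$,
\begin{equation}\label{eq:ineq}
x\vee(\sigma\wedge D)\le x+\sigma\car_{\{x\le D\}}\le x\vee(\sigma+D).
\end{equation}
Set $\uY=Y_{\sigma\wedge D}$ and $\oY=Y_{\sigma+D}$. By (\ref{eq:ineq}) and Lemma \ref{lem:Y}, a.s.\ for every $M$ there is a rank beyond which
\begin{equation}\label{eq:sand}
\uY\circ\theta^n\le W^x_n\le\oY\circ\theta^n\quad\text{for all }x\in[0,M].
\end{equation}
The hypothesis of \cite[Theorem 5.1]{M08} is $\P[\oY=0]>0$.

A \emph{solution} is a finite non-negative r.v.\ on $\Omega$ satisfying (\ref{eq:stat}). A \emph{weak solution} is a sequence $\{W_n\}_{n\in\Z}$ of such variables on an extension of $\Omega$, jointly stationary with the input and satisfying (\ref{eq:rec}). Its law is determined by a probability on $\Omega\times\R_+$ that has first marginal $\P$ and is invariant under
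$$\Theta(\omega,x)=(\theta\omega,W^x_1(\omega)),$$
and every such probability defines a weak solution. Ergodic components of weak solutions are weak solutions. By (\ref{eq:sand}) and stationarity, $\uY\le W_0\le\oY$.

These definitions allow a dependence on future service times. We first show that there is none.

\begin{lemma}\label{lem:past}
For every weak solution, $\{\sigma_n\}_{n\ge0}$ is independent of $(e,\{\sigma_n\}_{n<0},\{W_n\}_{n\le0})$. If the pairs $(\xi_n,D_n)$ are i.i.d., then $W_0$ is also independent of $\{(\xi_n,\sigma_n,D_n)\}_{n\ge0}$.
\end{lemma}
\begin{proof}
We may assume that the weak solution is ergodic. We construct a constant $\delta_*$ and sequences $\{X^k_j\}_{j\ge-k}$ obeying (\ref{eq:rec}) such that a.s.
\begin{equation}\label{eq:shadow}
\liminf_{k\to\infty}\ \max_{-k\le j\le0}|X^k_j-W_j-\delta_*|=0.
\end{equation}
If $\P[W_0=0]>0$, take $X^k_{-k}=0$ and $\delta_*=0$. Otherwise the solution never idles, so $\P[W_0\le D]>0$. Let $\delta_n=D_n-W_n$ if customer $n$ is accepted, and $\delta_n=\infty$ if not. Let $\delta_*$ be the essential infimum of $\delta_0$, and take $X^k_{-k}=D_{-k}$. By ergodicity, there are infinitely many $k$ with $\delta_{-k}=\min_{-k\le j\le0}\delta_j<\infty$, and $\delta_{-k}\to\delta_*$ along them. For such $k$, an induction shows that $X^k$ and $W$ accept the same customers in $[-k,0]$, and that $X^k_j=W_j+\delta_{-k}$ there. This gives (\ref{eq:shadow}).

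Let $f$ be a bounded centred function of $(\sigma_0,\dots,\sigma_{r-1})$, let $\psi$ be a bounded function of $(e,\{\sigma_n\}_{n<0})$, and let $g$ be bounded and Lipschitz. In
$$\frac1k\sum_{-k<j\le0}\left((f\psi)\circ\theta^j\right)g(X^k_j),$$
the terms in each residue class modulo $r$ are bounded martingale differences. By Azuma's inequality and the Borel--Cantelli lemma, these averages tend to $0$ a.s. By (\ref{eq:shadow}) and Birkhoff's theorem, a subsequence tends to $\E[f\psi\, g(W_0+\delta_*)]$, which therefore vanishes. Thus $\{\sigma_n\}_{n\ge0}$ is independent of $(e,\{\sigma_n\}_{n<0},W_0)$. Applying this at the indices $-t$, $t\ge0$, and using (\ref{eq:rec}) gives the first assertion. For the second, let $f$ depend on the triples of indices $0,\dots,r-1$, and take $\psi=1$.
\end{proof}

\section{Non-idling solutions}\label{sec:nonidle}

A weak solution is \emph{non-idling} if a.s.\ it never idles. This section is devoted to the following result.

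\begin{theorem}\label{thm:key}
If $F$ is non-lattice, there is, in law, at most one non-idling weak solution. If there is one, it equals $\{W\circ\theta^n\}$ for a solution $W$.
\end{theorem}

\subsection{Pairs of solutions}\label{sub:pairs}

For a non-idling weak solution, put $V_n=T_n+W_n$ and $d_n=T_n+D_n$. Then
$$V_{n+1}=V_n+\sigma_n\car_{\{V_n\le d_n\}}.$$
We have $W_0+\sigma_0+\dots+\sigma_{n-1}\ge T_n$. By Lemma \ref{lem:past}, this inequality survives if each $\sigma_j$ is replaced by the essential infimum of $\sigma$. Letting $n\to\infty$, we get
\begin{equation}\label{eq:min}
\sigma\ge b\quad\text{a.s.}
\end{equation}
By Lemma \ref{lem:skip}, the successive values of $V_n$, $n\ge-t$, form an $F$-walk whose steps are independent of $(e,V_{-t})$. Moreover $V_{-t}\to-\infty$. So if $F$ is non-lattice, (\ref{eq:black}) gives for every bounded interval $I$
\begin{equation}\label{eq:dens}
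\P[W_0\in I\mid e]\le\lim_{t\to\infty}\E[U(I-V_{-t})\mid e]=|I|/s.
\end{equation}

Two non-idling weak solutions $W,W'$ with the same input form an \emph{admissible pair} if they are jointly stationary and ergodic with the input, and if $\sigma_n$ is independent of the $\sigma$-field $\F_n$ generated by $e$, $\{\sigma_j\}_{j<n}$ and $\{W_j,W'_j\}_{j\le n}$.

Given any two non-idling weak solutions, realize them as conditionally independent given the input. Almost every ergodic component of this joining is an admissible pair. Indeed, Lemma \ref{lem:past} gives $\E[f(\sigma_0)\psi]=0$ under the joining, for bounded centred $f$ and bounded $\F_0$-measurable $\psi$. The ergodic averages of $f(\sigma_0)\psi$ are averages of bounded martingale differences, so they tend to $0$ a.s. Hence the identity passes to almost every component, for countable determining families of $f$ and $\psi$.

Fix an admissible pair. A customer is \emph{common} if both queues accept him, of \emph{type 1} if only $W$ does, and of \emph{type 2} if only $W'$ does. Let $c$, $a$ and $a'$ be the corresponding probabilities. By Birkhoff's theorem, $V_n/n\to(a+c)s$ a.s.\ as $n\to\pm\infty$. Since $W_n/n\to0$ in probability, and likewise for $W'$,
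\begin{equation}\label{eq:rate}
(a+c)s=b,\qquad a'=a.
\end{equation}
Starting from any index $r$, let $C_i$, $A_i$ and $A'_i$ be the sums of the first $i$ service times of common, type 1 and type 2 customers respectively. By Lemma \ref{lem:skip}, these are three independent $F$-walks, independent of $\F_r$. Our aim is to prove that $a=0$.

\subsection{Decorrelation}

A \emph{test function} is an $e$-measurable random Borel map $\Phi$ from $\R$ to the unit ball of a Euclidean space $\R^N$, which has a limit $\Phi(-\infty)$ and satisfies
$$\Phi(x)=\int\Phi(x+u)\,F(du)\quad\text{for all }x<0.$$

\begin{lemma}\label{lem:decor}
Suppose that $a>0$, and let $\eta>0$. There is $m_0$ with the following property. For all $m\ge m_0$, all $N$ and all test functions $\Phi,\Phi'$ with values in $\R^N$, some integer $t\in[m,2m]$ satisfies
$$\left|\E\langle\Phi(V_{-t}),\Phi'(V'_{-t})\rangle-\E\langle\Phi(-\infty),\Phi'(-\infty)\rangle\right|\le\eta.$$
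\end{lemma}
\begin{proof}
Only common customers create correlation. We add their service times in advance, and correct our forecast of their number at each dyadic scale. Let
$$H_i(x,y)=\int\langle\Phi(x+u),\Phi'(y+u)\rangle\,F^{*i}(du).$$
Fix $\delta\in(0,1/5)$ such that $\delta':=(2+5s)\delta/(as)<1/2$, and let $m\ge1/\delta$. For an integer $t\in[m,2m]$ and $k\ge0$, set
$$t_k=2^kt,\qquad i_k=(2^k-1)\lceil(c+\delta)t\rceil,\qquad\rho_k=s(2^ka+c),$$
$$J_k=\left[-(1+\delta')\rho_kt,\ -(1-\delta')\rho_kt\right]\subset(-\infty,0).$$
Let $\nu_k$ be the number of common customers with index in $[-t_{k+1},-t_k)$, and let $i'_k=i_{k+1}-\nu_k$. Let $\A_k\in\F_{-t_k}$ be the event that for all $l\ge k$, the three numbers
$$|V_{-t_l}+bt_l|,\qquad|V'_{-t_l}+bt_l|,\qquad|\nu_l-ct_l|$$
are at most $\delta t_l$. These events increase with $k$ to an almost sure event. By Birkhoff's theorem, $\P[\A_0]\to1$ as $t\to\infty$.

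Let $p_k=\P[\max_{i\le2t_k}|S_i-is|>\delta t_k]$. Truncating the steps at $t_k$ and using Kolmogorov's inequality, we get for large $t$
$$p_k\le2t_k\P[\sigma>t_k]+\frac{8}{\delta^2t_k}\E[\sigma^2;\sigma\le t_k].$$
Hence $\sum_kp_k\le4\E[\sigma;\sigma>t]+16\delta^{-2}\E[\sigma\wedge(\sigma^2/t)]$, which tends to $0$ as $t\to\infty$.

On $\A_k$ we have $i_k\le i'_k\le i_k+3\delta t_k$. Every $i\in[i_k,i'_k]$ then satisfies $i\le2t_k$ and $|i-c(t_k-t)|\le5\delta t_k$. Also $bt_k-cs(t_k-t)=\rho_kt\ge as\,t_k$ by (\ref{eq:rate}). Therefore on $\A_k$, with conditional probability at least $1-p_k$ given $\F_{-t_k}$,
\begin{equation}\label{eq:window}
V_{-t_k}+S_i\in J_k\ \text{ and }\ V'_{-t_k}+S_i\in J_k\quad\text{for all }i\in[i_k,i'_k].
\end{equation}
Define
$$\mu_k=\E[H_{i_k}(V_{-t_k},V'_{-t_k});\A_k],\qquad\mu'_k=\E[H_{i'_k}(V_{-t_k},V'_{-t_k});\A_k].$$
Since $i_0=0$, the number $\mu_0$ is within $\P[\A_0^c]$ of the first expectation in the statement. By (\ref{eq:window}) and dominated convergence, $\mu_k$ tends to the second one.

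\emph{Step 1: from one scale to the next.} Start the walks $C,A,A'$ at $r=-t_{k+1}$. For $n\ge r$, let $\hat V_n$ be $V_r+C_{i_{k+1}}$ plus the service times of the type 1 customers in $[r,n)$. Define $\hat V'_n$ likewise, with $V'_r$ and type 2.

If customer $n$ is not common, the common service times from $n$ on are those from $n+1$ on, and the latter are independent of $\F_{n+1}$. On that event $\sigma_n$ thus has law $F$ given $\F_n$ and the whole walk $C$. At each step, at most one of $\hat V$ and $\hat V'$ moves. It follows that $\langle\Phi(\hat V_n),\Phi'(\hat V'_n)\rangle$, stopped when $\hat V_n\vee\hat V'_n\ge0$, is a martingale in the filtration enlarged by $C$. Its initial value has conditional mean $H_{i_{k+1}}(V_r,V'_r)$ given $\F_r$.

On $\A_k$ and given $\F_{-t_k}$, the pair $(\hat V_{-t_k},\hat V'_{-t_k})$ is distributed as $(V_{-t_k}+S_{i'_k},V'_{-t_k}+S_{i'_k})$. Both $\hat V$ and $\hat V'$ are non-decreasing, so by (\ref{eq:window}) the stopping has occurred with conditional probability at most $p_k$. Consequently,
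\begin{equation}\label{eq:step1}
|\mu_{k+1}-\mu'_k|\le\P[\A_{k+1}\setminus\A_k]+2p_k.
\end{equation}

\emph{Step 2: correcting the forecast.} Let $\gamma(z)=\int\|\Phi(z+u)-\Phi(z)\|^2F(du)$, and define a measure on $(-\infty,0)$ by
$$\Gamma(J)=\E\sum_{n\in\Z}\car_{\{V_n\le d_n\}}(\gamma\car_J)(V_n).$$
Started at any index and stopped when $V_n\ge0$, the sequence $\Phi(V_n)$ is a martingale in the unit ball. So $\Gamma$ has total mass at most $1$. Define $\gamma'$ and $\Gamma'$ likewise from $\Phi'$ and $V'$.

Condition on $\F_{-t_k}$, on the event $\A_k$. Consider $\Phi(V_{-t_k}+S_i)$ and $\Phi'(V'_{-t_k}+S_i)$ for $i\in[i_k,i'_k]$, stopped as soon as one of the two arguments is outside $J_k$. These are martingales. The mean of their scalar product changes by at most half the sum of their mean quadratic variations. Since the values of $V$ after $-t_k$ form an $F$-walk, $\E\sum_{i\ge0}(\gamma\car_{J_k})(V_{-t_k}+S_i)\le\Gamma(J_k)$, and similarly for $V'$. With (\ref{eq:window}), this gives
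\begin{equation}\label{eq:step2}
|\mu'_k-\mu_k|\le2p_k+\tfrac12(\Gamma+\Gamma')(J_k).
\end{equation}

\emph{Step 3: choice of $t$.} Fix $z<0$. If $z\in J_k$ for some $t\in[m,2m]$, then $|z|/(3m)\le\rho_k\le2|z|/m$. As $\rho_{k+1}/\rho_k\ge1+a$, the number of such $k$ is bounded in terms of $a$ alone. For each of them, the values of $t$ such that $z\in J_k$ lie in an interval of length at most $8\delta'm$. The measures $\Gamma$ and $\Gamma'$ do not depend on $t$. Averaging over $t$, we thus find an integer $t\in[m,2m]$ with $\sum_k(\Gamma+\Gamma')(J_k)\le\kappa_0\delta$, where $\kappa_0$ depends only on $a$ and $s$.

For this $t$, sum (\ref{eq:step1}) and (\ref{eq:step2}) over $k$. The difference to be estimated is at most $2\P[\A_0^c]+4\sum_kp_k+\kappa_0\delta$. This bound does not involve $\Phi$, $\Phi'$ or $N$. Choose $\delta$ small, and then $m_0$ large.
\end{proof}

\subsection{The two queues accept the same customers}

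\begin{lemma}\label{lem:same}
If $F$ is non-lattice, then $a=0$ for every admissible pair.
\end{lemma}
\begin{proof}
Suppose that $a>0$. We show that the two workloads would have to be separated, while very close, more often than the deadlines permit. Fix
$$B=(4+2/b)/a,\qquad\kappa_1=6(B+2)/b,\qquad K>(800\kappa_1)\vee s^{-2}.$$
We shall let $\eps\in(0,b)$ tend to $0$ with these constants fixed.

\emph{Step 1: the scale.} Call $I_k=[k\eps,(k+1)\eps)$ a \emph{cell}. By (\ref{eq:min}), an $F$-walk visits each cell at most once. Let $u_k=U(I_k)$ and $G_N=\sum_{0\le k<N}u_k^2$. Then $G_1=1$, and $G_N/N\to\eps^2/s^2$ by (\ref{eq:black}). Let $N$ be the least positive integer with $G_N\le KN\eps^2$, and put $G=G_N$ and $m=N\eps$. For small $\eps$ we have $N\ge2$, so
\begin{equation}\label{eq:G}
KN\eps^2/2\le G\le KN\eps^2.
\end{equation}
As $G\ge1$, we get $m\ge1/(K\eps)\to\infty$.

For any $x\in\R$ and any $N$ consecutive cells,
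\begin{equation}\label{eq:norm}
\sum_kU(I_k-x)^2\le4G.
\end{equation}
Indeed, if $x$ lies in one of these cells, say $I_r$, then $U(I_k-x)\le u_{k-r-1}+u_{k-r}$. If $x$ lies to their right, the sum vanishes. If $x$ lies to their left, stop the walk when it first reaches or passes their left endpoint, and use Jensen's inequality.

Let $R$ be the number of cells among $I_0,\dots,I_{N-1}$ visited by both of two independent $F$-walks started at $0$. Then $\E R=G$. The Markov property, the Cauchy--Schwarz inequality and (\ref{eq:norm}) give $\E R^2\le2G\cdot4G$. By the Paley--Zygmund inequality,
\begin{equation}\label{eq:PZ}
\P[R\ge G/2]\ge1/32.
\end{equation}

\emph{Step 2: good cells.} With $n$ ranging over the integers of $[-2m,Bm]$, let
$$\mathcal D=\bigcup_n\,(d_n-4\eps,d_n],\qquad g_k=\sum_nU\big((d_n-(k+5)\eps,\,d_n-k\eps]\big).$$
Given $e$, an $F$-walk started anywhere in $I_k$ visits $\mathcal D$ at most $g_k$ times on average. By (\ref{eq:min}), for small $\eps$,
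$$\sum_{0\le k<N}g_k\le5\big((B+2)m+1\big)\Big(1+\frac{m+4\eps}b\Big)\le\kappa_1m^2.$$
Call $k\in\{0,\dots,N-1\}$ \emph{good} if $g_k\le G/200$. By (\ref{eq:G}), at most $200\kappa_1m^2/G\le400\kappa_1N/K\le N/2$ of these indices are not good.

\emph{Step 3: a close encounter in a good cell.} By (\ref{eq:norm}) and (\ref{eq:black}),
$$\Phi(x)=\Big(\frac{\car_{\{k\text{ good}\}}U(I_k-x)}{2\sqrt G}\Big)_{0\le k<N},\qquad\Phi'(x)=\Big(\frac{U(I_{k+2}-x)}{2\sqrt G}\Big)_{0\le k<N}$$
are test functions, and
$$\langle\Phi(-\infty),\Phi'(-\infty)\rangle\ge\frac{N\eps^2}{8Gs^2}\ge\frac1{8Ks^2}=:2q.$$
For small $\eps$, Lemma \ref{lem:decor} provides $t\in[m,2m]$ with $\E\langle\Phi(V_{-t}),\Phi'(V'_{-t})\rangle\ge q$. Start $C,A,A'$ at $-t$, and put $P_j=V_{-t}+A_j$ and $Q_l=V'_{-t}+A'_l$.

Let $X$ be the number of good $k$ such that $P$ visits $I_k$ and $Q$ visits $I_{k+2}$. Then $\E X\ge4Gq$. On $\{X\ge1\}$, let $k^*$ be the first such $k$, and let $P_{j^*}$ and $Q_{l^*}$ be the two visits. The event $\{j^*=j,\,l^*=l\}$ is determined by $\F_{-t}$, $P_0,\dots,P_j$ and $Q_0,\dots,Q_l$. So the two walks restart afresh after these visits. By (\ref{eq:norm}) and the Cauchy--Schwarz inequality, $\E[X\mid X\ge1]\le4G$. Hence
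\begin{equation}\label{eq:X}
\P[X\ge1]\ge q.
\end{equation}
Call $j$ \emph{narrow} if $Q$ visits $(P_j,P_j+4\eps]$. Let $R^*$ be the number of narrow $j\ge j^*$ with $P_j<2m$. Since $Q_{l^*}-P_{j^*}\in(\eps,3\eps)$, the index $j$ is narrow whenever $P_j-P_{j^*}$ lies in the same cell as some $Q_l-Q_{l^*}$. As $P_{j^*}<m$, (\ref{eq:PZ}) yields
\begin{equation}\label{eq:lower}
\P[X\ge1,\ R^*\ge G/2]\ge\P[X\ge1]/32.
\end{equation}

\emph{Step 4: each narrow index requires a deadline.} Let $n_j$ be the index of the $(j+1)$-th type 1 customer from $-t$ on. Let $\ell_j$ and $l$ be the numbers of common and of type 2 customers in $[-t,n_j)$. Then
$$P_j+C_{\ell_j}=V_{n_j}\le d_{n_j}<V'_{n_j}=Q_l+C_{\ell_j}.$$
If $l\ge1$, the $l$-th type 2 customer found $V'<V$, so $Q_{l-1}<P_j$. Thus $Q_l$ is the first point of $Q$ strictly to the right of $P_j$. If $j$ is narrow, it follows that $P_j+C_{\ell_j}\in(d_{n_j}-4\eps,d_{n_j}]$.

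Let $\B$ be the event that $T_{-t}\ge-3bm$ and that at least $(3+2/b)m+1$ customers with index in $[0,Bm]$ are of type 1. By Birkhoff's theorem, $\P[\B]\to1$ as $\eps\to0$. On $\B$ we have $P_j\ge-3bm+jb$, so $P_j<2m$ implies $n_j\le Bm$. Hence on $\B$,
\begin{equation}\label{eq:gate}
P_j+C_{\ell_j}\in\mathcal D\quad\text{for every narrow $j$ with }P_j<2m.
\end{equation}

\emph{Step 5: there are too few deadlines.} On $\{X\ge1\}$, define a path in $\N^2$ started at $(0,j^*)$. From $(i,j)$ it moves to $(i+1,j)$ if $j$ is narrow and $P_j+C_i\notin\mathcal D$, and to $(i,j+1)$ otherwise.

Condition on $\F_{-t}$, on the whole walk $Q$, and on $P$ up to $j^*$. Each move is decided by the increments already used, and adds an unused increment of $C$ or of $P$ to the sum $P_j+C_i$. Along the path, this sum is therefore an $F$-walk started in the good cell $I_{k^*}$. By Markov's inequality, it visits $\mathcal D$ at least $G/2$ times with conditional probability at most $1/100$.

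Now suppose that $\B$ holds. Since $\ell_j$ is non-decreasing, (\ref{eq:gate}) and an induction on $j$ show that the path leaves each row $j\ge j^*$ with $P_j<2m$, and does so at a column $i\le\ell_j$. When it leaves a narrow row, the sum is in $\mathcal D$. So there are at least $R^*$ visits to $\mathcal D$, and
$$\P[X\ge1,\ R^*\ge G/2]\le\P[X\ge1]/100+\P[\B^c].$$
With (\ref{eq:X}) and (\ref{eq:lower}), this gives $q\,(1/32-1/100)\le\P[\B^c]$. As $q$ does not depend on $\eps$, this fails for small $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:key}]
Consider an admissible pair. By Lemma \ref{lem:same} and ergodicity, $W'_n-W_n$ is a constant $\Delta$, say $\Delta\ge0$. For each $u\in[0,\Delta]$, the sequence $W_n+u$ accepts the same customers, so it is an ergodic non-idling weak solution. Define
$$\Lambda(e,x)=\E\Big[\limsup_{n\to\infty}\frac1n\sum_{j=0}^{n-1}\arctan W^x_j\ \Big|\ e\Big].$$
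By Birkhoff's theorem and Lemma \ref{lem:past}, $\Lambda(e,W_0+u)=\E\arctan(W_0+u)$ a.s. By (\ref{eq:dens}), the corresponding level set of $\Lambda$ has positive measure for the product of the law of $e$ and Lebesgue measure. These level sets are disjoint for distinct $u$, and the measure is $\sigma$-finite. Therefore $[0,\Delta]$ is countable, that is, $\Delta=0$.

By section \ref{sub:pairs}, any two non-idling weak solutions coincide when they are made conditionally independent given the input. For two copies of the same solution, this says that the conditional law of $W_0$ given the input is a Dirac mass. For two arbitrary solutions, it gives uniqueness.
\end{proof}

\section{The saturated case}\label{sec:sat}

The queue is \emph{saturated} if a.s., for every $x\ge0$, the sequence $W^x$ idles only finitely often. By recurrence, all weak solutions are then non-idling. A sufficient condition is
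\begin{equation}\label{eq:S}
\sup_{j\ge1}\Big(\sigma_{-j}\wedge D_{-j}-\sum_{i=1}^j\xi_{-i}\Big)\ge0\quad\text{a.s.}
\end{equation}
Indeed, (\ref{eq:S}) gives $\uY\vee(\sigma\wedge D)\ge\xi$ a.s. By (\ref{eq:ineq}), a sequence cannot idle at a step where $W_n\ge\uY\circ\theta^n$, and (\ref{eq:sand}) concludes. Condition (\ref{eq:S}) holds if $\sigma\wedge D\ge\xi$ a.s. It also holds if $\P[\uY=0]=0$, which is the negation of the necessary condition in \cite[Theorem 4.1]{M08}.

\subsection{Non-lattice services}

\begin{theorem}\label{thm:main}
Assume (H). Suppose that the queue is saturated and that $F$ is non-lattice.
\begin{itemize}
\item[(i)] Equation (\ref{eq:stat}) has a unique solution $W$. It is a function of $\{(\xi_n,\sigma_n,D_n)\}_{n<0}$, and $\uY\le W\le\oY$. Every weak solution equals $\{W\circ\theta^n\}$.
\item[(ii)] For every $x\ge0$, $W^x_n\circ\theta^{-n}\to W$ in probability. Under (\ref{eq:S}), the convergence is uniform for $x$ in bounded sets.
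\item[(iii)] For every $x\ge0$, a.s.\ $W^x_n\ne W\circ\theta^n$ for all $n\ge0$.
\end{itemize}
\end{theorem}
\begin{proof}
We begin with a transient version of (\ref{eq:dens}). Fix $x$ and $\eps>0$. By (\ref{eq:black}), there is $L$ with $U([z,z+\eps])\le2\eps/s$ for all $z\ge L$. Put $r=\lfloor n/2\rfloor$. Let $\B_n$ be the event that $T_n-T_r-W^x_r\ge L$ and that $W^x$ does not idle at steps $r,\dots,n-1$. Saturation and (\ref{eq:sand}) give $\P[\B_n]\to1$, uniformly in bounded $x$ under (\ref{eq:S}). On $\B_n$, the point $T_n+W^x_n$ is visited by the $F$-walk of accepted service times started at $T_r+W^x_r$. So for every interval $I$ of length $\eps$, possibly depending on $e$,
\begin{equation}\label{eq:dens2}
\P[\B_n,\ W^x_n\in I\mid e]\le2\eps/s.
\end{equation}

\emph{Existence and uniqueness.} The Ces\`aro means of the laws of $(\theta^n\omega,W^x_n)$ have first marginal $\P$, and are tight by (\ref{eq:sand}). By (\ref{eq:dens2}), any limit point gives mass at most $2\eps/s$ to the open set $\{(\omega,y):|y-D(\omega)|<\eps/2\}$, for every $\eps$. It thus gives no mass to $\{y=D\}$, outside which $\Theta$ is continuous. Hence it is $\Theta$-invariant, and defines a weak solution. All weak solutions are non-idling, so by Theorem \ref{thm:key} they all equal $\{W\circ\theta^n\}$ for a single solution $W$. The bounds were noted in section \ref{sec:model}. That $W$ depends only on the past will follow from (ii).

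\emph{Convergence.} Let $\Delta_n(x)=\E[|W^x_n-W\circ\theta^n|\wedge1]$. We have shown that the Ces\`aro means above converge to the law of $(\omega,W(\omega))$. Approximating $W$ in probability by continuous functions, we deduce that $\Delta_n(x)\to0$ in the Ces\`aro sense, for every $x$.

Fix $M,\eta>0$. By dominated convergence, there is $k$ with $(1+M)\Delta_k(0)+\int_0^M\Delta_k(y)\,dy\le\eta$. Then $\chi(\omega,y)=|W^y_k-W^0_k|\wedge1$ satisfies $\E\int_0^M\chi(\omega,y)\,dy\le\eta$. This function is bounded and has finitely many discontinuities in $y$. We can therefore divide $[0,M]$ into intervals of a common length $\eps$ so that its upper Riemann sum has mean at most $2\eta$. Given $e$, the function $\chi(\theta^n\omega,\cdot)$ is independent of $\B_n$ and $W^x_n$. By (\ref{eq:dens2}),
$$\Delta_{n+k}(x)\le\Delta_k(0)+\E\chi(\theta^n\omega,W^x_n)\le\eta+\P[\B_n^c]+\P[W^x_n>M]+4\eta/s.$$
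Let $n\to\infty$ using (\ref{eq:sand}), then $\eta\to0$ and $M\to\infty$. This proves (ii), including the uniformity, because $k$ and $\eps$ do not depend on $x$.

\emph{Absence of coupling.} We have $W\circ\theta^n=W+\sum_{j\in J}\sigma_j-T_n$ for some $J\subset\{0,\dots,n-1\}$. The equality $W^x_n=W\circ\theta^n$ thus places $W$ in a finite set determined by $e$ and $\{\sigma_j\}_{j\ge0}$. Given these variables, $W$ has a density, by Lemma \ref{lem:past} and (\ref{eq:dens}). This proves (iii).
\end{proof}

\subsection{Lattice services}

\begin{theorem}\label{thm:lattice}
Assume (H) and (\ref{eq:S}). Then (\ref{eq:stat}) has exactly one solution if and only if $F$ is non-lattice. If $F$ has span $h$, there is a continuum of solutions when some r.v.\ $\vartheta:\Omega\to\R/h\Z$ satisfies $\vartheta\circ\theta=\vartheta-\xi$, and there is no solution otherwise.
\end{theorem}
\begin{proof}
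By Theorem \ref{thm:main}, only the second assertion needs a proof. Any solution is non-idling, so its class modulo $h$ is such a $\vartheta$. Conversely, let $\vartheta$ be given. For each $u\in[0,h)$ we construct a solution congruent to $\vartheta+u$.

Let $\zeta\in[0,h)$ represent $\vartheta+u$, and choose a finite r.v.\ $Z\ge\uY$ congruent to $\zeta$. By (\ref{eq:ineq}), $W^Z_n\ge\uY\circ\theta^n$ for all $n$, so $W^Z$ never idles. Hence $W^Z_n=\zeta\circ\theta^n+hK_n$, where the $K_n\in\N$ are tight. The Ces\`aro means of the laws of $(\theta^n\omega,K_n)$ have densities at most $1$ with respect to the product of $\P$ and counting measure. By weak compactness and tightness, a subsequence converges against every bounded measurable function. The image of the limit under $(\omega,k)\mapsto(\omega,\zeta(\omega)+hk)$ is $\Theta$-invariant. Taking an ergodic component, we obtain an ergodic weak solution congruent to $\zeta$.

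Consider an admissible pair made of two copies of it. The walks $V_0+A$ and $V'_0+A'$ live on the same coset of $h\Z$. Their steps are independent, with span $h$ and finite mean, so they a.s.\ visit a common point $z$; this is the classical coupling of discrete renewal processes \cite{Lind}. In the queue, each of them advances only when it is strictly below the other. Neither can therefore be the first to leave $z$, and so $a=0$. Then $W'_n-W_n$ is constant, and it vanishes because $W_0$ and $W'_0$ have the same law. As in the proof of Theorem \ref{thm:key}, the weak solution is a function of the input.
\end{proof}

\subsection{Consequences and limits}

In the setting of Theorem \ref{thm:main}, the law of $W$ has a density bounded by $1/\E\sigma$, by (\ref{eq:dens}). This holds even if the input takes finitely many values. By (\ref{eq:rate}), the stationary loss probability is $\P[W>D]=1-\E\xi/\E\sigma$.

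Independence of the service times cannot be relaxed to $1$-dependence in that theorem. Take $\xi=1$, $D=3$ and $\sigma_n=1+\beta_{n+1}-\beta_n$, where the $\beta_n$ are i.i.d.\ uniform on $\{0,1/\sqrt2\}$. The service law is non-lattice, and the $\beta_n$ are functions of the service times. The inequality $W_n\ge\beta_n$ holds as soon as $\beta_n=0$. It then persists and prevents idling, so the queue is saturated. Yet $u+\beta_0$ is a solution for every $u\in[0,2]$.

\section{The independent case}\label{sec:GI}

We finally apply Theorem \ref{thm:main} to queues that need not be saturated.

\begin{theorem}\label{thm:GI}
Assume (H). Suppose that the pairs $(\xi_n,D_n)$ are i.i.d., that $F$ is non-lattice, and that
\begin{equation}\label{eq:GI}
\P[D<\xi\le\sigma]<1.
\end{equation}
Then (\ref{eq:stat}) has a unique solution $W$, every weak solution equals $\{W\circ\theta^n\}$, and $W^x_n\circ\theta^{-n}\to W$ in probability for every $x\ge0$. The sequence $\{W^x_n\}$ couples with $\{W\circ\theta^n\}$ if and only if $\P[\sigma\wedge D<\xi]>0$. In that case $\{W^0_n\}$ couples strongly backwards: a.s.\ $W^0_n\circ\theta^{-n}=W$ for all large $n$.
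\end{theorem}
\begin{proof}
If $\sigma\wedge D\ge\xi$ a.s., Theorem \ref{thm:main} applies. Suppose the contrary. We claim that for every $M$ there are $k\ge1$ and $\kappa>0$ such that
\begin{equation}\label{eq:merge}
\P[W^x_k=W^y_k]\ge\kappa\quad\text{for all }x,y\in[0,M].
\end{equation}
If $\P[\sigma<\xi-\eps]>0$ for some $\eps>0$, which is the case treated in \cite{M17}, then $k>M/\eps$ consecutive such customers empty both queues. By (\ref{eq:GI}), the remaining case is that $\sigma\ge\xi$ a.s.\ and $0<\P[D<\xi]<1$. By independence, $\sigma\ge b$ a.s.\ in this case.

\emph{Proof of (\ref{eq:merge}) in the remaining case.} Let $\tilde\P$ be the law of the input when each pair is conditioned on $D_n\ge\xi_n$. It satisfies (\ref{eq:S}). Let $\tilde W$ be its solution, and let $Z$ have the law of $\tilde W$ and be independent of the original input. Note that $Z$ has a density.

We first show that $W^Z$ idles with positive probability. If not, its service starting times form an $F$-walk that is independent of $e$ and contained in $\bigcup_{j\ge0}[T_j,T_j+D_j]$. Choose $\eps\in(0,b)$ with $\P[D<\xi-\eps]>0$, and consider the event that $T_j+D_j<T_n-\eps$ for all $j<n$. It occurs if, for some $l$, we have $\oY\circ\theta^{n-l}<(l-1)\eps$ and $D_j<\xi_j-\eps$ for $n-l\le j<n$. So its probability, which does not depend on $n$, is positive. On this event the walk misses $[T_n-\eps,T_n)$. But by (\ref{eq:black}), its conditional probability given $e$ of visiting this interval tends a.s.\ to $\eps/s$, a contradiction.

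Hence for some $r$, with positive probability $W^Z$ first idles at step $r-1$. Since $Z$ has a density, a.s.\ on this event $W^Z_j\ne D_j$ for all $j<r$. So there are $\eta,q>0$ such that, with probability at least $q$, we have $W^z_r=0$ for all $z\ge0$ with $|z-Z|\le\eta$. By Theorem \ref{thm:main}(ii), there is $l$ with
$$\tilde\P[|W^x_l-\tilde W\circ\theta^l|>\eta]\le q/4\quad\text{for all }x\in[0,M].$$
Give the customers $n<l$ the conditioned law, and the others the original law. Then $\tilde W\circ\theta^l$ plays the role of $Z$, so $W^x_{l+r}=W^y_{l+r}=0$ with probability at least $q/2$. This proves (\ref{eq:merge}), with $k=l+r$ and $\kappa=\P[D\ge\xi]^l\,q/2$.

\emph{Coupling.} Fix $M$ with $\P[\oY\le M]>0$, and take $k$ and $\kappa$ from (\ref{eq:merge}). Let $L_n$ be the recursion of Lemma \ref{lem:Y} with $\alpha=\sigma+D$ and $L_0=0$. Then $L_n\le\oY\circ\theta^n$, and $W^x_n\le(x-T_n)\vee L_n$ by (\ref{eq:ineq}). Let $\tau_1$ be the first $n\ge k$ with $L_n\le M$. It is independent of $\oY$, so Kac's formula gives $\E\tau_1\le k/\P[\oY\le M]$. Repeating the construction after $\tau_1$ yields stopping times $\tau_1<\tau_2<\cdots$ with i.i.d.\ integrable increments, such that $W^x_{\tau_i}\le(x-T_{\tau_i})\vee M$. Two workloads lying in $[0,M]$ at $\tau_i$ lie there at $\tau_{i+1}$, and have merged by then with conditional probability at least $\kappa$. Thus $W^x$ and $W^y$ couple for all $x,y$.

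\emph{Existence and uniqueness.} The queues started empty at customers $0$ and $1$ both lie in $[0,M]$ at $\tau_1$. By Wald's identity, their coupling time is integrable. By stationarity,
$$\sum_{n\ge1}\P\left[W^0_n\circ\theta^{-n}\ne W^0_{n-1}\circ\theta^{-(n-1)}\right]<\infty.$$
So $W^0_n\circ\theta^{-n}$ is a.s.\ eventually constant, and its limit $W$ solves (\ref{eq:stat}). By Lemma \ref{lem:past}, the initial value of any weak solution $\{W_n\}$ is independent of the future input. Hence $\{W_n\}$ couples with every $W^x$, and so does $\{W\circ\theta^n\}$. The probability $\P[W_n\ne W\circ\theta^n]$ thus tends to $0$. As it does not depend on $n$, it vanishes.
\end{proof}

Condition (\ref{eq:GI}) cannot be dropped. If $\xi=1$, $D=0$ and $\sigma$ is uniform on $(1,2)$, exactly every second customer is served. A solution would then give the Bernoulli shift $\theta$ the eigenvalue $-1$, which is impossible. We do not determine which queues with $D<\xi\le\sigma$ a.s.\ have a solution.

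\end{document}
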